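# CARP: Closed-Form and Rate-Optimal Estimators for the Acoustic Relative Pose Problem

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the recovery of the six-degree relative pose of two 2D forward-looking sonar (FLS) views from $n$ matched images of *unknown* 3D points. We derive an epipolar polynomial for FLS and use it to characterize the recoverable motions. Seven generic correspondences determine the pose up to one mirror reflection, unless the two sonars share their center or their vertical axis. Six correspondences can admit 32 solutions. We then give a closed-form acoustic relative pose (CARP) algorithm that needs no initial value and is $\sqrt n$-consistent for every recoverable nonplanar motion. Finally, we determine the statistical cost of nearly planar motion. If the out-of-plane motion has size at least $\eta$, the minimax error has order $\min\{n^{-1/6},\eta^{-2}n^{-1/2}\}$. A bias-eliminated estimator attains this rate without knowing $\eta$. The lower bound holds even when depth change, roll, and pitch are given exactly.

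## I. Introduction

An FLS reports the distance and azimuth of a point and loses its elevation. When the 3D points are known, recovering the sonar pose is the acoustic-n-point (AnP) problem. Sheng *et al.* [1] solved it in closed form with a $\sqrt n$-consistent estimator and built a sonar odometry on that solution.

An odometry, however, starts without a map. The one in [1] must be supplied with its first poses: two in simulation and five in the pool experiments. The missing component is a solver for the *acoustic relative pose problem*: given two sonar images of an unknown scene, what motion separates them? For cameras, the essential matrix answers this question. For FLS, existing methods optimize locally or restrict the motion or the scene. To our knowledge, it has not been established when the solution is unique, whether it has a closed form, or how accurately it can be estimated.

This paper answers the three questions. Its contributions are as follows.

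- **Exact identifiability.** We characterize the motions that two views determine and show that seven is the sharp number of points for generic uniqueness (Theorem 1). We also list all solutions for a generic flat seafloor (Theorem 2).
- **Six-degree closed-form solution without a map.** An eigendecomposition, explicit square roots, and one Gauss-Newton (GN) iteration give a $\sqrt n$-consistent pose in $O(n)$ time (Theorem 3).
- **Optimal rate near planar motion.** We prove matching upper and lower bounds on the error (Theorem 4). The $n^{-1/2}$ rate of AnP degrades to $n^{-1/6}$ as the motion approaches the imaging plane.

The results are theoretical, and no experiments are reported.

## II. Related Works

### A. Absolute and Relative Pose for Sonar

AnP solvers appear in [1]–[3], and all require known 3D points. For a *known* relative pose, Negahdaripour [4] studied epipolar curves and triangulation. Our derivation starts from linear triangulation equations of this kind.

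For an unknown pose, the standard tool is nonlinear least squares over motion and structure [5]–[7]. Xu *et al.* [8] note, by counting unknowns, that six points are necessary. Planar motion is known to prevent triangulation [8], [9], and [7], [8] detect poorly constrained directions through singular values of a Jacobian. The mirror ambiguity was analyzed for planar scenes in [10], and a dual pose for coplanar AnP is discussed in [3]. Recent sonar-only systems estimate planar motion [11], [12].

### B. Linear Algorithms and Bias Elimination

CARP follows the pattern of the eight-point algorithm [13]. Removing noise bias from a moment matrix is the adjusted least-squares method [14], [15]. Following a bias-eliminated eigenvector by a single GN iteration is the strategy of [1].

The exponent $1/6$ is known for mixtures of two Gaussians, where it is proved by moment matching [16], [17]. We adapt that technique. The new ingredients are the mixture structure in sonar geometry and a sharp stability inequality that is uniform over poses (Lemma 3).

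## III. Problem Formulation

Let $e=(0,0,1)^\top$, $M=\operatorname{diag}(1,1,-1)$, and $Z=\operatorname{diag}(-1,-1,1)$. The subscript $h$ denotes the horizontal part of a vector. The norm of a polynomial is the Euclidean norm of its coefficients. *Generic* means outside the zero set of some nonzero polynomial.

### A. Ideal Measurement Model

We work in the first sonar frame. The second sonar has pose $\xi=(R,t)\in\mathrm{SO}(3)\times\mathbb R^3$, and it sees a point $p$ at $q=R^\top(p-t)$. Put $a=Re$. The *axes* of the two sonars are the lines $\mathbb Re$ and $t+\mathbb Ra$. A point in front of both sonars, meaning $p_x,q_x>0$, produces the distances and azimuth tangents
$$
y(\xi,p)=(d_1,k_1,d_2,k_2)=\big(|p|,\ p_y/p_x,\ |q|,\ q_y/q_x\big).
$$

An *explanation* of a list of measurements is a pose, together with points in front of both sonars, that produces the list. Every explanation has a mirror image, with points $Mp$ and pose $\bar\xi=(MRM,Mt)$.

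**Definition 1.** A pose is *degenerate* if $t=0$ or the two axes coincide, and *regular* otherwise. It is *planar* if $a=\pm e$ and $t_z=0$.

We use the distance $|\xi-\xi'|^2=\|R-R'\|_F^2+|t-t'|^2$. The size of the out-of-plane motion is
$$
\eta(\xi)=\tfrac12|\xi-\bar\xi|=\big(t_z^2+2|e\times a|^2\big)^{1/2}.
$$

### B. Problem Formulation

Fix a field of view
$$
\mathcal V=\{d_{\min}\le d\le d_{\max},\ |\theta|\le\theta_{\max},\ |\phi|\le\phi_{\max}\},
$$
where $\theta$ is azimuth, $\phi$ is elevation, $0<d_{\min}<d_{\max}$, and both angle bounds lie in $(0,\pi/2)$. The points $p_1,\dots,p_n$ are drawn independently from an unknown law $\mu$ under which $p,q\in\mathcal V$. We observe
$$
y_i=y(\xi,p_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N\big(0,\operatorname{diag}(\sigma_d^2,\sigma_\theta^2,\sigma_d^2,\sigma_\theta^2)\big),
$$
with independent noises. This is the noise model of [1], except that we take the variances as known. The error of an estimate is
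$$
\ell(\hat\xi,\xi)=\min\{|\hat\xi-\xi|,\ |\hat\xi-\bar\xi|\}.
$$

## IV. Two-View Sonar Geometry

### A. The Epipolar Polynomial

The vectors $u=(-k_1,1,0)^\top$ and $v=(-k_2,1,0)^\top$ are normal to the two azimuth planes, each in its own frame. Define
$$
\begin{gathered}
\delta=d_1^2-d_2^2,\quad s=d_1^2+d_2^2,\quad m=Rv,\quad \tau=|t|^2,\\
\alpha=u\cdot t,\quad\beta=m\cdot t,\quad\gamma=u\cdot m,\quad c=(\delta+\tau)/2 .
\end{gathered}
$$
The true point satisfies $u\cdot p=0$, $m\cdot p=\beta$, and $t\cdot p=c$. Cramer's rule gives
$$
Ep=N,\qquad E=t\cdot(u\times m),\qquad N=u\times(cm-\beta t). \tag{1}
$$
Hence the polynomial $F_\xi=4(|N|^2-d_1^2E^2)$ vanishes on every noise-free correspondence.

Let $\Gamma$ be the group of order eight generated by the commuting isometries
$$
(R,t)\mapsto(ZR,Zt),\qquad (R,t)\mapsto(RZ,t),\qquad \xi\mapsto\bar\xi. \tag{2}
$$
Their product is $(R,t)\mapsto(R,-t)$.

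**Lemma 1.** *The polynomial $F_\xi$ is invariant under $\Gamma$, and*
$$
F_\xi=\delta^2A+2\delta B+C-2sE^2, \tag{3}
$$
*where*
$$
A=|u|^2|v|^2-\gamma^2,\quad B=\alpha^2|v|^2-\beta^2|u|^2,\quad C=\tau^2A+4\alpha\beta(\tau\gamma-\alpha\beta).
$$

Each of $A,B,C,E^2$ is quadratic in $u$ and quadratic in $v$. Thus $F_\xi$ lies in the 36-dimensional space $\mathcal P$ spanned by $\{\delta^2,\delta,1,s\}$ times such biquadratic forms. We write $F_\xi(y)=f(\xi)^\top\varphi(y)$, where $\varphi$ lists the 36 basis elements. The vector $f(\xi)$ plays the role of the essential matrix.

To compare a candidate pose $\xi'$ with the true pose $\xi$, let $G_{\xi,\xi'}(p)$ be $F_{\xi'}$ evaluated at
$$
\delta=|p|^2-|q|^2,\qquad s=|p|^2+|q|^2,\qquad u=e\times p,\qquad v=e\times q. \tag{4}
$$
Since $\delta$ is affine in $p$, this polynomial has degree at most six. It satisfies $G_{\xi,\xi'}(p)=p_x^2q_x^2F_{\xi'}(y(\xi,p))$.

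**Lemma 2.**

(a) *If $F_{\xi'}$ is a multiple of $F_\xi$, then $\xi'\in\Gamma\xi$.*

(b) *If $\xi$ is regular and nonplanar, every element of $\mathcal P$ that vanishes on $y(\xi,p)$ for all $p$ is a multiple of $F_\xi$.*

(c) *If $\xi$ is regular and $G_{\xi,\xi'}\equiv0$, then $\xi'\in\Gamma\xi$.*

Lemmas 1 and 2 are proved in Appendix A.

### B. Uniqueness of the Pose

**Theorem 1.** *Consider noise-free measurements.*

(a) *Let $\xi$ be regular. If the scene consists of seven generic points, or lies on no algebraic surface of degree at most six, then every explanation has pose $\xi$ or $\bar\xi$.*

(b) *There is a nonempty open set of six-point measurement lists, each of which is explained by at least 32 poses that are distinct up to the mirror.*

(c) *If $\xi$ is degenerate, the measurements of a generic finite scene are explained by a continuum of poses.*

For a nonplanar pose, (1) then recovers every point with $E\ne0$. A planar pose is unique, although the signs of the elevations are not.

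A flat seafloor is not covered by part (a). The next theorem treats it, and allows the competing scene to have any shape.

**Theorem 2.** *Let $\Pi$ be a plane that contains neither sonar center and crosses the two axes at two distinct points. Assume that none of $t$, $e+a$, $e-a$ is zero or normal to $\Pi$. Let the scene lie in $\Pi$, and on no curve of degree at most six in $\Pi$. Then, up to the mirror, exactly two poses explain the measurements: $\xi$ and $(S_0RM,S(t))$. Here $S$ is the reflection in $\Pi$ and $S_0$ is its linear part.*

The second pose puts one sonar beneath the seafloor, so it can be discarded. Theorems 1 and 2 are proved in Appendix C.

## V. CARP Algorithm

### A. Bias Elimination

On polynomials in $y$, define
$$
\mathcal H=\exp\!\Big(-\tfrac{\sigma_d^2}{2}(\partial_{d_1}^2+\partial_{d_2}^2)-\tfrac{\sigma_\theta^2}{2}(\partial_{k_1}^2+\partial_{k_2}^2)\Big).
$$
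The series terminates. Gaussian averaging acts as the same exponential with the opposite sign, so $\mathbb E\,(\mathcal HP)(y+\epsilon)=P(y)$. Therefore
$$
Q^{\rm BE}=\frac1n\sum_{i=1}^n\mathcal H[\varphi\varphi^\top](y_i)
$$
is unbiased for the noise-free matrix $Q^*=\mathbb E_\mu[\varphi\varphi^\top]$, which satisfies $Q^*f(\xi)=0$.

### B. Sign Test

The polynomial $F_\xi$ does not distinguish front from back. To do so, put $w=(1,k_1,0)^\top$ and
$$
T_\xi(y)=c\,(w\cdot t)+(\log n)\,EN_x .
$$
Given an estimate $\hat\xi$, apply the first map in (2) if $\sum_i\mathcal H[T_{\hat\xi}](y_i)<0$. Repeat the test with the views exchanged and the pose inverted, and apply the second map in (2) if that sum is negative.

### C. Closed-Form Estimator with Gauss-Newton Refinement

We need the square root of an approximate square of a bilinear form $\sum b_{ij}u_iv_j$. Choose $(i,j)$ with the largest coefficient of $u_i^2v_j^2$, and let $b_{ij}$ be its positive root. For $k\ne i$ and $l\ne j$, read the remaining entries from the coefficients of $u_i^2v_jv_l$, $u_iu_kv_j^2$, and $u_iu_kv_jv_l$. In an exact square these equal
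$$
2b_{ij}b_{il},\qquad 2b_{ij}b_{kj},\qquad 2(b_{ij}b_{kl}+b_{il}b_{kj}).
$$
Near a nonzero square, the error of this root is, up to sign, at most a constant times the input error.

**Algorithm 1 (CARP).** Let $e_1,e_2$ be the horizontal basis vectors.

1. Take an eigenvector of $Q^{\rm BE}$ for its smallest eigenvalue. Read it as $\delta^2\hat A+2\delta\hat B+\hat C-2s\hat S$.
2. Divide it by the eigenvalue of smaller modulus of the form $u\mapsto\hat A(u,e_1)+\hat A(u,e_2)$. Call the result $\hat f$, and use the rescaled $\hat A,\hat B,\hat S$ below.
3. Let $\hat K$ be the $2\times2$ matrix of the square root of $|u|^2|v|^2-\hat A$. Let $\hat g\hat g^\top$ be the nearest positive semidefinite matrix of rank at most one to $I-\hat K^\top\hat K$. Append the row $\hat g^\top$ to $\hat K$, append the cross product of the two columns, and project onto $\mathrm{SO}(3)$. This gives $\hat R$.
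4. With $L$ the matrix of $u\mapsto\hat B(u,e_1)$, set $\hat t_x+\mathrm i\hat t_y=(L_{11}-L_{22}+2\mathrm iL_{12})^{1/2}$.
5. Let $\hat E$ be the square root of $\hat S$. For each sign, fit $\hat t_z$ by linear least squares in $\pm\hat E=\hat t\cdot(u\times\hat Rv)$. Keep the candidate with the smaller residual $\|f(\cdot)-\hat f\|$.
6. Perform one GN iteration on $\|f(\cdot)-\hat f\|^2$.
7. Apply the sign test and output $\hat\xi^{\rm GN}$.

If a step is undefined, the algorithm returns an arbitrary pose.

**Theorem 3.** *Let $\xi$ be regular and nonplanar. Without noise, Steps 1–5 return an element of $\Gamma\xi$ from 35 generic points. With noise, if $\mu$ is not supported on a surface of degree at most six, then $\ell(\hat\xi^{\rm GN},\xi)=O_p(1/\sqrt n)$. The running time is $O(n)$.*

The proof is in Appendix D.

### D. Optimal Accuracy near Planar Motion

Underwater vehicles often move almost within the imaging plane, and Theorem 3 is not uniform there. For $\rho,\kappa>0$, let
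$$
\Xi=\{\xi:\ |t|\le2d_{\max},\ \ |t|^2(|e\times a|^2+|e\times t|^2)\ge\rho\}.
$$
This is a compact, $\Gamma$-invariant set of regular poses, and it includes planar ones. Let $\mathcal C$ consist of the pairs $(\xi,\mu)$ with $\xi\in\Xi$ and
$$
\mathbb E_\mu P(p)^2\ge\kappa\|P\|^2\quad\text{for all polynomials }P\text{ of degree at most six}. \tag{5}
$$

Define $\hat\xi^{\rm LS}$ by minimizing $f(\xi')^\top Q^{\rm BE}f(\xi')$ over $\xi'\in\Xi$ and then applying the sign test. This is a polynomial optimization problem of fixed size. It can be solved with a number of arithmetic operations independent of $n$ [18], although that number may be large.

The following inequality governs the error.

**Lemma 3.** *There is $c_0>0$ such that, for all $\xi,\xi'\in\Xi$ and $D=\operatorname{dist}(\xi',\Gamma\xi)$,*
$$
\|G_{\xi,\xi'}\|\ge c_0\,D\,\big(D+\eta(\xi)\big).
$$

The proof is in Appendix B.

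**Theorem 4.** *Fix $\mathcal V$ and $\sigma_d,\sigma_\theta>0$, and let*
$$
r_n(\eta)=\min\{n^{-1/6},\ \eta^{-2}n^{-1/2}\}.
$$

(a) *For all $\rho,\kappa>0$ there is $C_1$ such that, for every $n$ and every $(\xi,\mu)\in\mathcal C$,*
$$
\mathbb E\,\ell(\hat\xi^{\rm LS},\xi)\le C_1\,r_n(\eta(\xi)).
$$

(b) *For all sufficiently small $\rho,\kappa$, there are $c_1,\eta_*,n_0>0$ such that, for $n\ge n_0$ and $0\le\eta\le\eta_*$,*
$$
\inf_{\hat\xi}\ \sup_{(\xi,\mu)\in\mathcal C,\ \eta(\xi)\ge\eta}\mathbb E\,\ell(\hat\xi,\xi)\ge c_1\,r_n(\eta).
$$
*The same lower bound holds separately for each of yaw, $t_x$, and $t_y$, even if the estimator is given $t_z$ and $a$.*

The proof is in Appendix E. The mechanism is as follows. Fix $(d_1,k_1,k_2)$. Under a small vertical motion, the two possible signs of the elevation give two values of $d_2$ at distance of order $\eta$. By changing the proportions of the two signs, the scene can hide an in-plane displacement from both the mean and the variance of $d_2$. The displacement first appears in the third moment.

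## VI. Conclusion and Future Work

Two FLS views determine a regular six-degree motion up to one mirror reflection. For nonplanar motion the pose has a closed form, which can supply the initial poses that an AnP odometry needs. In the worst case over scenes, the error scales as $\eta^{-2}n^{-1/2}$ until it saturates at $n^{-1/6}$. A depth sensor and an inclinometer do not remove this worst case, whereas deliberate out-of-plane motion does.

Our analysis assumes correct matches and known noise variances, and its constants depend on the distance from the degenerate poses. Removing these restrictions, counting all solutions of the six-point problem, and evaluating CARP on real data remain open.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Using $\tau-2c=-\delta$ and the Gram determinant of $(t,u,m)$, we have
$$
\begin{aligned}
|N|^2&=c^2A-\delta\beta^2|u|^2+2c\alpha\beta\gamma-\alpha^2\beta^2,\\
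E^2&=\tau A-\alpha^2|v|^2-\beta^2|u|^2+2\alpha\beta\gamma .
\end{aligned}
$$
Substituting $d_1^2=(s+\delta)/2$ gives (3). The three maps in (2) change the signs of $(\alpha,\gamma,E)$, of $(\beta,\gamma,E)$, and of $E$, respectively. Each leaves (3) unchanged. ∎

We record two facts.

**Fact 1.** *The bilinear form $E$ is zero exactly when $t=0$ or the pose is planar.* If $a=\pm e$, the vectors $u\times m$ span $\mathbb Re$. Otherwise they include nonzero multiples of $e$, $a$, and $e\times a$, and so span $\mathbb R^3$.

**Fact 2.** *For regular $\xi$, the pair $(k_1,k_2)$ covers an open set as $p$ varies. If $\xi$ is also nonplanar, so does $(\delta,k_1,k_2)$.* The gradients of $\delta,k_1,k_2$ are nonzero multiples of $t,u,m$. Since the axes are distinct, $u\times m\ne0$ at generic $p$. In the nonplanar case, Fact 1 then gives $E\neq0$ at generic $p$.

**Proof of Lemma 2(a).** Let $K$ be the upper-left $2\times2$ block of $R$. Its singular values are $1$ and $|R_{33}|$. The form $A(u,e_1)+A(u,e_2)$ has matrix $2I-KK^\top$, whose smaller eigenvalue is $1$. Hence the proportionality factor is $1$.

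It follows that $\gamma'^2=\gamma^2$, so $K'=\pm K$. The first two entries $g^\top$ of the last row of $R$ satisfy $gg^\top=I-K^\top K$, so $g'=\pm g$. The second and third maps in (2) realize all four sign choices. We may therefore assume $R'=R$.

Since $E'^2=E^2$, we may also assume $E'=E$, after replacing $t'$ by $-t'$ if needed. The traceless part of $B(\cdot,e_1)$ is that of $t_ht_h^\top$, so $t_h'=\pm t_h$. Now apply Fact 1 to $(R,t-t')$. Either $t'=t$, or $a=\pm e$ and $t'=Zt$. In the latter case $\xi'=(ZRZ,Zt)\in\Gamma\xi$. ∎

**Proof of Lemma 2(b).** Suppose $P=sP_1+\delta^2P_2+\delta P_3+P_4$ vanishes on all measurements. Eliminate $s$ using (3). By Fact 2,
$$
P_1(\delta^2A+2\delta B+C)+2E^2(\delta^2P_2+\delta P_3+P_4)\equiv0 .
$$
Thus $E^2$ divides $P_1A$ and $P_1C$.

If $a\ne\pm e$, then $A=|u\times m|^2$ vanishes at only one pair of directions $(u,v)$. Every nonconstant real factor of $E$ vanishes at infinitely many. So $E$ and $A$ are coprime.

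If $a=\pm e$, then $t_z\neq0$, $t_h\ne0$, and $E=t_z\,e\cdot(u\times m)$ is irreducible. At $u=m=t_h/|t_h|$ we have $E=0$ and $C=4|t_h|^2t_z^2\ne0$. So $E$ and $C$ are coprime.

In both cases $P_1=-2\lambda E^2$ for a scalar $\lambda$. Then $P-\lambda F_\xi$ has no $s$ term, and it is zero by Fact 2. ∎

**Proof of Lemma 2(c).** The nonplanar case follows from (a) and (b). Let $\xi$ be planar. Moving $p$ vertically changes $s$ and fixes $(\delta,k_1,k_2)$. By (3) and Fact 2, $E'\equiv0$, and hence $N'$ vanishes on all measurements.

If $t'=0$, then $N'=\frac\delta2u\times m'$ does not vanish identically. So $\xi'$ is planar by Fact 1. For a planar pose, $2N=(\delta U-Y)e$, where $U=e\cdot(u\times m)$ is an irreducible bilinear form and $Y$ is bilinear. On the measurements, $\delta=Y/U=Y'/U'$, so $YU'=Y'U$. Since $\delta$ is not constant, $U$ does not divide $Y$. Hence $(U',Y')$ is a multiple of $(U,Y)$, and (a) applies. ∎

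## Appendix B: Proof of Lemma 3

Throughout this appendix, $u$ and $v$ are as in (4), and primes denote quantities computed with $\xi'$. Put
$$
r_1=m'\cdot(p-t'),\qquad r_2=\tfrac12(|p-t'|^2-|q|^2).
$$
Then $\beta'=m'\cdot p-r_1$ and $c'=t'\cdot p+r_2$. Therefore
$$
W:=N'-E'p=u\times(r_1t'+r_2m'),\qquad G_{\xi,\xi'}=4\,W\cdot(W+2E'p). \tag{6}
$$
The vector polynomial $W$ depends smoothly on $(\xi,\xi')$ and vanishes when $\xi'=\xi$.

Consider a tangent vector with $\dot R=[\omega]_\times R$ and translational part $\dot t$. Put $V=\omega\times(p-t)+\dot t$ and $j=p\times u=|p|^2e-p_zp$. Note that $m=a\times(p-t)$. At $\xi'=\xi$ we have $\dot r_1=-V\cdot m$ and $\dot r_2=-\dot t\cdot(p-t)$. Thus
$$
-p\cdot\dot W=\Lambda:=(V\cdot m)(j\cdot t)+\big(\dot t\cdot(p-t)\big)(j\cdot m). \tag{7}
$$

**Lemma 4.** *If $\xi$ is regular and $(\omega,\dot t)\ne0$, then $\Lambda$ is a nonzero polynomial.*

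*Proof.* For a vector $b$, let $J_b=j\cdot b=b_z|p_h|^2-p_z(b_h\cdot p_h)$. Then
$$
j\cdot m=|p|^2\,(e\times a)\cdot p-J_{a\times t}.
$$
Set $P=J_t$ if $t_z\ne0$, and $P=t\cdot p$ if $t_z=0$. In both cases $P$ is a homogeneous factor of $J_t$ that is irreducible over $\mathbb R$ and coprime to $|p|^2$.

We claim that $P$ does not divide $j\cdot m$. Otherwise it divides both homogeneous parts, and hence both $(e\times a)\cdot p$ and $J_{a\times t}$.

- If $t_z\neq0$, comparing degrees gives $e\times a=0$.
- If $t_z=0$, then $e\times a$ is parallel to $t$. Evaluating $J_{a\times t}$ at $p=e\times t$ gives $(e\times a)\cdot t=0$. Again $e\times a=0$.

Regularity now gives $t_h\ne0$, and $J_{a\times t}=\pm p_z\,(e\times t)\cdot p$. This nonzero product is not divisible by $P$, which proves the claim.

Suppose $\Lambda\equiv0$. By the claim, $P$ divides $\dot t\cdot(p-t)$. If $P$ is quadratic, then $\dot t=0$. If $P=t\cdot p$, then $\dot t$ is both parallel and orthogonal to $t$, so again $\dot t=0$. Since $J_t\not\equiv0$, we obtain, with $r=p-t$,
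$$
V\cdot m=|r|^2(a\cdot\omega)-(a\cdot r)(\omega\cdot r)\equiv0 .
$$
Taking $r\perp a$ gives $a\cdot\omega=0$, and then $\omega=0$. ∎

**Proof of Lemma 3.** Suppose the inequality fails. Then there is a sequence of pairs $(\xi,\xi')$ with $D>0$ along which $\|G_{\xi,\xi'}\|/(D(D+\eta(\xi)))\to0$. By $\Gamma$-invariance, we may assume $D=|\xi'-\xi|$. By compactness and Lemma 2(c), a subsequence satisfies $\xi,\xi'\to\xi_0\in\Xi$. Along a further subsequence, $(\xi'-\xi)/D$ converges to a unit tangent vector at $\xi_0$, and $W/D\to\dot W$.

*Case 1: $\xi_0$ is nonplanar.* By (6) and (7), $G_{\xi,\xi'}/D\to-8E\Lambda$. This limit is nonzero by Fact 2 and Lemma 4. Since $D+\eta(\xi)$ is bounded, we have a contradiction.

*Case 2: $\xi_0$ is planar.* Put $\bar D=|\xi'-\bar\xi|$. Then $D\le\bar D\to0$ and $2\eta(\xi)\le D+\bar D$. Consequently
$$
\eta':=\eta(\xi')\le D+\eta(\xi)\le2\bar D. \tag{8}
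$$
Let $\bar W$ be the polynomial $W$ for the pair $(\bar\xi,\xi')$. The configurations $(\xi,p)$ and $(\bar\xi,Mp)$ give the same values in (4). So $\bar W(Mp)=N'-E'Mp$, and
$$
\tfrac14G_{\xi,\xi'}(p)=W_z(p)\,\bar W_z(Mp)+W_h\cdot(W_h+2E'p_h).
$$

The quantities $t_z'$, $m_z'$, and $E'$ are $O(\eta')$, and $r_1,r_2$ are $O(D)$. Since $u$ is horizontal, (6) gives $W_h=O(D\eta')$. By (8), the last term above is $O(D\bar D^2)=o(D\bar D)$.

At a planar pose $\dot W$ is vertical, so $p_z\dot W_z=-\Lambda$. Hence $W_z/D$ has a nonzero limit by Lemma 4. Since $\bar\xi\to\xi_0$, the same holds for $\bar W_z/\bar D$ along a subsequence. Thus $G_{\xi,\xi'}/(D\bar D)$ converges to a product of two nonzero polynomials. Together with (8), this is a contradiction. ∎

## Appendix C: Proofs of Theorems 1 and 2

**Proof of Theorem 1(a).** If $\xi'$ explains the measurements, then $G_{\xi,\xi'}$ vanishes on the scene. For a scene on no surface of degree at most six, Lemma 2(c) gives $\xi'\in\Gamma\xi$.

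For seven points, consider the semialgebraic set
$$
\{(\xi',p_1,\dots,p_7):\ \xi'\notin\Gamma\xi,\ G_{\xi,\xi'}(p_i)=0\text{ for all }i\}.
$$
By Lemma 2(c), its fibers over $\xi'$ have dimension at most 14, so its dimension is at most 20. Its projection to $\mathbb R^{21}$ therefore lies in a proper algebraic subset [18]. A generic scene again forces $\xi'\in\Gamma\xi$.

After mirroring the explanation if needed, write $\xi'=(Z^iRZ^l,Z^it)$ with $i,l\in\{0,1\}$. Under this pose, $Z^ip$ has second-frame coordinates $Z^lq$ and reproduces the values $(d_1,k_1,d_2,k_2)$ of $p$.

Choose a scene point with $E\ne0$ if $\xi$ is nonplanar, and with $u\times m\ne0$ if it is planar. In the first case, (1) determines the point. In the second, the azimuth planes determine its horizontal part. The corresponding point of the explanation therefore has forward coordinates $(-1)^ip_x$ and $(-1)^lq_x$. Both must be positive, so $i=l=0$. ∎

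**Proof of Theorem 1(b).** Fix a regular planar pose with overlapping views. Let $\Phi$ send $(\xi,p_1,\dots,p_6)$ to its 24 measurements. Consider a vector in the kernel of $d\Phi$.

At each point, stationarity of $(d_1,k_1)$ gives $\dot p=\lambda j$. Stationarity of $(d_2,k_2)$ makes $\dot p-V$ orthogonal to $m$ and to $p-t$. Hence $V\cdot m=\lambda\,j\cdot m$ and $\dot t\cdot(p-t)=-\lambda\,j\cdot t$, so $\Lambda(p_i)=0$.

By Lemma 4, the polynomials $\Lambda$ form a six-dimensional space. Vanishing at six generic points therefore forces $(\omega,\dot t)=0$. Each $\dot p_i$ is then orthogonal to $p_i,u,m$, which generically span $\mathbb R^3$. So $d\Phi$ is invertible at a generic scene.

For a generic scene, $d\Phi$ is thus invertible at all 64 scenes obtained by replacing some of the $p_i$ with $Mp_i$. These scenes have the same measurements, because the pose is planar. By the inverse function theorem, every nearby measurement list has 64 distinct explanations. On a dense open subset of these lists, all 64 have $E\neq0$ at every point. By (1) their poses are then distinct, which gives at least 32 mirror classes. ∎

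**Proof of Theorem 1(c).** A pose explains a correspondence when the two elevation arcs intersect. There are three cases.

- If $t=0$ and $a\ne\pm e$, the arcs lie on one sphere and generically cross transversally. The crossing survives small changes of $R$.
- If the axes coincide and $t\neq0$, the arcs lie in one half-plane and cross transversally. The crossing survives small changes of $t$ along $e$.
- If $t=0$ and $a=\pm e$, take $t'=\lambda e$ with $\lambda$ small, and slide every point along its arc to height $\lambda/2$. ∎

**Proof of Theorem 2.** On $\Pi$, the pose $(S_0RM,S(t))$ gives second-frame coordinates $Mq$, so it explains the measurements. Its translation is $S(t)\ne t$. It also differs from $\bar\xi$. Otherwise $S_0=MRMMR^\top=M$, so $\Pi$ would be horizontal and, as $S(t)=Mt$, would contain the origin.

Conversely, let $\xi'$ be the pose of any explanation. With the substitution (4), we have $|N'|^2=|p|^2E'^2$ identically on $\Pi$.

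*Step 1: $E'\not\equiv0$ on $\Pi$.* Otherwise $N'\equiv0$ on $\Pi$. For directions $x$ parallel to $\Pi$, the cubic part of $N'$ is
$$
(t\cdot x)\,(e\times x)\times R'(e\times R^\top x).
$$
The factor $t\cdot x$ is not identically zero. So the injective linear maps $x\mapsto e\times x$ and $x\mapsto R'(e\times R^\top x)$ have parallel values, and are therefore proportional. Both have operator norm one on the directions of $\Pi$, so $|e\times x|=|a\times x|$. Hence $(e\cdot x)^2=(a\cdot x)^2$. One of $e\pm a$ is then orthogonal to all such $x$, contrary to the hypothesis.

*Step 2: $N'/E'$ is a polynomial on $\Pi$.* The polynomial $E'$ has degree at most two and vanishes at the two points where the axes cross $\Pi$. Its irreducible factors therefore define real lines or a conic with infinitely many real points. Every component of $N'$ vanishes on the real zeros of such a factor, and so is divisible by it. Divide and repeat. We obtain a polynomial map $p'=N'/E'$ with $|p'|^2=|p|^2$.

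*Step 3: the map is an isometry.* Comparing leading terms shows that $p'$ is affine. Since $0\notin\Pi$, we can write $p'=O_1p$ with $O_1$ linear. The identities $|O_1p|=|p|$ and $(e\times p)\cdot O_1p=0$ are homogeneous, so they extend from $\Pi$ to $\mathbb R^3$. They force $O_1\in\{\pm I,\pm M\}$.

Put $q'=R'^\top(p'-t')$. From $t'\cdot p'=c'$ and $m'\cdot p'=\beta'$, we get $|q'|=|q|$ and $(e\times q)\cdot q'=0$. The same argument gives $q'=O_2q$ with $O_2\in\{\pm I,\pm M\}$. At a scene point with $E'\ne0$, the point $p'$ is the one used by the explanation. It lies in front of both sonars, so $O_1,O_2\in\{I,M\}$.

Mirror the explanation so that $O_1=I$. The isometries $p\mapsto R'^\top(p-t')$ and $p\mapsto O_2R^\top(p-t)$ agree on $\Pi$. They are therefore equal or differ by $S$. Comparing determinants gives $\xi'=\xi$ in the first case, and $\xi'=(S_0RM,S(t))$ in the second. ∎

## Appendix D: Proof of Theorem 3

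Let $\varepsilon_n$ be the largest error of $n^{-1}\sum_i(\mathcal HP)(y_i)$ as an estimate of $\mathbb E_\mu P(y(\xi,p))$, over monomials $P$ of degree at most 16. The noise-free measurements are bounded and the noise is Gaussian. Hence, uniformly in $(\xi,\mu)$,
$$
\mathbb E\,\varepsilon_n^2=O(1/n),\qquad \|Q^{\rm BE}-Q^*\|=O(\varepsilon_n). \tag{9}
$$

**Lemma 5.** *There are $c_2,n_1>0$, uniform over $\mathcal C$, with the following property. If $n\ge n_1$, $D=\operatorname{dist}(\hat\xi,\Gamma\xi)$, and $(D+\varepsilon_n)\log n\le c_2$, then the sign test returns a pose with error $\ell=D$.*

*Proof.* The three maps in (2) send $EN$ to $ZEN$, $EN$, and $MEN$, respectively. So $T_\xi$ changes sign under the first map and is invariant under the other two. At noise-free measurements, $p=p_xw+p_ze$, and
$$
T_\xi=\frac{(t_h\cdot p)^2}{p_x}+p_zt_z(w\cdot t)+(\log n)\,p_xE^2 .
$$

If $\eta(\xi)$ is below a small constant, then $|t_h|$ is bounded below on $\Xi$. By (5), the mean of the first term is bounded below, while the second term is $O(\eta(\xi))$ and the third is nonnegative. On the rest of $\Xi$, the mean of $p_xE^2$ is bounded below by (5), Fact 2, and compactness. The first two terms are bounded. Thus, for large $n$, $\mathbb E_\mu T_\xi$ is bounded below by a positive constant.

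Let $\xi_1\in\Gamma\xi$ be nearest to $\hat\xi$. The empirical mean of $\mathcal H[T_{\hat\xi}]$ differs from $\mathbb E_\mu T_{\xi_1}$ by $O((D+\varepsilon_n)\log n)$. So the test detects whether $\xi_1$ involves the first map in (2).

Inverting the pose exchanges the first two maps. It preserves compactness, regularity, and planarity, and (5) holds in the second frame with a modified constant. The second test therefore detects the second map. ∎

**Proof of Theorem 3.** By Lemma 2(b), the vectors $\varphi(y(\xi,p))$ span the 35-dimensional space $f(\xi)^\perp$. So 35 generic points span it. Under the hypothesis on $\mu$, the same lemma gives $\ker Q^*=\mathbb Rf(\xi)$.

By (9), the eigenvector in Step 1 has error $O(\varepsilon_n)$. The normalization in Step 2 is the one in the proof of Lemma 2(a), and it is locally Lipschitz. Thus $\hat f=f(\xi)+O(\varepsilon_n)$.

The forms $\gamma$ and $E$ are nonzero, so $\hat K$ and $\hat E$ have error $O(\varepsilon_n)$ up to sign. Also $\hat g\hat g^\top=gg^\top+O(\varepsilon_n)$, so $\hat g$ has error $O(\sqrt{\varepsilon_n})$ up to sign. The complex square root in Step 4 has the same order of error.

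It follows that $\hat R$ and $\hat t_h$ are within $O(\sqrt{\varepsilon_n})$ of the corresponding parts of one element of $\Gamma\xi$. The coefficient of $\hat t_z$ in Step 5 is the form $e\cdot(u\times\hat Rv)$, whose norm is at least one. So both candidates are bounded, and one of them is within $O(\sqrt{\varepsilon_n})$ of $\Gamma\xi$. The selected candidate therefore has residual $O(\sqrt{\varepsilon_n})$.

The differential of $f$ is injective at $\xi$. Indeed, $G_{\xi,\xi'}$ is linear in $f(\xi')$, and its derivative $-8E\Lambda$ is nonzero in every direction. By Lemma 2(a) and compactness, the selected candidate is within $O(\sqrt{\varepsilon_n})$ of $\Gamma\xi$. Without noise, all these errors are zero.

Take local coordinates centered at the selected candidate. Let $x^*$ be the nearby element of $\Gamma\xi$, and let $J$ be the Jacobian of $f$ at the center. Then
$$
\hat f-f(0)=Jx^*+O(|x^*|^2+\varepsilon_n)=Jx^*+O(\varepsilon_n).
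$$
The GN iterate therefore equals $x^*+O(\varepsilon_n)$. The pair $(\xi,\mu)$ belongs to $\mathcal C$ for some $\rho,\kappa>0$, so Lemma 5 and (9) give the stated rate. Only Steps 1 and 7 use the data, and each needs one pass. ∎

## Appendix E: Proof of Theorem 4

### A. Upper Bound

Let $\hat\xi$ be the minimizer before the sign test, and put $D=\operatorname{dist}(\hat\xi,\Gamma\xi)$. Write $f=f(\xi)$, $\tilde f=f(\hat\xi)$, and $\Delta=Q^{\rm BE}-Q^*$. Minimality and $Q^*f=0$ give
$$
\tilde f^\top Q^*\tilde f\le f^\top\Delta f-\tilde f^\top\Delta\tilde f=O(\varepsilon_nD),
$$
because $f(\cdot)$ is bounded, Lipschitz, and $\Gamma$-invariant on $\Xi$. On the other hand, (5) and Lemma 3 give
$$
\tilde f^\top Q^*\tilde f=\mathbb E_\mu\frac{G_{\xi,\hat\xi}(p)^2}{p_x^4q_x^4}\ge\frac{\kappa c_0^2}{d_{\max}^8}\,D^2\big(D+\eta(\xi)\big)^2 .
$$
Hence $D(D+\eta(\xi))^2=O(\varepsilon_n)$, and so
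$$
D=O\big(\min\{\varepsilon_n^{1/3},\ \varepsilon_n/\eta(\xi)^2\}\big).
$$
By (9) and Jensen's inequality, $\mathbb ED=O(r_n(\eta(\xi)))$.

For large $n$, Lemma 5 applies whenever $\varepsilon_n\le n^{-1/4}$. By (9), the complementary event has probability $O(n^{-1/2})$. The loss is bounded on $\Xi$, so this event contributes $O(n^{-1/2})=O(r_n(\eta(\xi)))$. Boundedness of the loss also covers small $n$. ∎

### B. Lower Bound

**Step 1: two poses.** Let $\zeta=(\psi,t_x,t_y)$. Let $\xi(\zeta,\eta)$ have yaw $\psi$, zero roll and pitch, and translation $(t_x,t_y,\eta)$. Its out-of-plane size is $\eta$.

Fix $\zeta_0$ such that $\xi(\zeta_0,0)$ is regular and the interiors of the two fields of view overlap. For small $\rho$, a neighborhood of this pose lies in $\Xi$. Let $\nu$ be any of the three coordinate directions. We compare $\xi(\zeta_0,\eta)$ with $\xi(\zeta_0+D\nu,\eta)$, where $0<D\le c_3\eta$ and $c_3$ is a small constant. The two poses have the same $t_z$ and $a$.

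The azimuths $k=(k_1,k_2)$ determine a horizontal position $P(\zeta,k)$, which does not depend on $\eta$. Put $\delta_0=|P|^2-|P-t_h|^2$. For a planar candidate pose,
$$
W=N'=\tfrac12\big(\delta-\delta_0(\zeta',k)\big)\,u\times m',
$$
because $N'$ is affine in $\delta$ and vanishes at the measurements of $P(\zeta',k)$. Differentiating gives $\dot W=-\frac12(\partial_\nu\delta_0)\,u\times m$. By Lemma 4, $\partial_\nu\delta_0\ne0$ at generic points.

Choose a point $p_0$ interior to both fields of view at which $p_z\ne0$, $u\times m\ne0$, and $\partial_\nu\delta_0\ne0$. Let $\Omega$ be a small box around its value of $x=(d_1,k_1,k_2)$.

**Step 2: two scenes.** Each $x\in\Omega$ corresponds to two points $(P,\pm z)$, where $z=(d_1^2-|P|^2)^{1/2}$. Their distances from the second sonar are
$$
(d_1^2-\delta_0+\eta^2\mp2\eta z)^{1/2}=b\mp g .
$$
Here $b$ is smooth in $(\zeta,\eta,x)$, and $g=\eta z/b$. At $\eta=0$ we have $\partial_\nu b=-\partial_\nu\delta_0/(2b)\ne0$.

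Use primes for the second pose. If $\Omega$ and $\eta_*$ are small and $\eta\le\eta_*$, then, uniformly on $\Omega$,
$$
|b'-b|\asymp D,\qquad g\asymp g'\asymp\eta,\qquad |g'-g|=O(\eta D).
$$
Define
$$
\lambda=\frac{b+b'}2-\frac{g'^2-g^2}{2(b'-b)} .
$$
Both $|\lambda-b|$ and $|\lambda-b'|$ are $O(D+\eta^2)$. For small $c_3$ and $\eta_*$, they are at most $\frac12\min\{g,g'\}$.

Let $\pi_x$ put mass $\frac12(1\pm(\lambda-b)/g)$ at $b\pm g$. Define $\pi_x'$ in the same way from $b',g'$. All masses lie in $[\frac14,\frac34]$, and both laws have mean $\lambda$. Their second moments are
$$
g^2+2b\lambda-b^2\qquad\text{and}\qquad g'^2+2b'\lambda-b'^2,
$$
which are equal by the choice of $\lambda$.

To define the scene $\mu$, draw $x$ uniformly from $\Omega$ and choose the sign of the elevation so that $d_2\sim\pi_x$. Define $\mu'$ from $\pi'_x$ and the second pose. Both scenes lie in the fields of view, since $\mathcal V$ is mirror symmetric. The map $x\mapsto(P,z)$ is a diffeomorphism that depends smoothly on $\zeta$. So both scenes have densities bounded below on a fixed ball around $p_0$. They satisfy (5) for a fixed $\kappa>0$.

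**Step 3: divergence.** Corresponding atoms of $\pi_x$ and $\pi_x'$ differ by $O(D)$, and their masses differ by $O(D/\eta)$. All atoms lie in an interval $I$ of length $O(\eta)$ containing $\lambda$.

Let $\chi$ be a smooth function. Since the first two moments agree, subtracting the quadratic Taylor polynomial of $\chi$ at $\lambda$ does not change $\int\chi\,d(\pi_x-\pi_x')$. On $I$, the remainder is $O(\eta^3)\sup_I|\chi'''|$ and its derivative is $O(\eta^2)\sup_I|\chi'''|$. Hence
$$
\Big|\int\chi\,d(\pi_x-\pi_x')\Big|=O(D\eta^2)\,\sup_I|\chi'''| .
$$

Apply this to $\chi(r)=\phi_\sigma(\varrho-r)$, where $\phi_\sigma$ is the $\mathcal N(0,\sigma_d^2)$ density. Given $x$, the chi-square divergence between the two laws of the noisy $d_2$ is at most
$$
O(D^2\eta^4)\int_{\mathbb R}\frac{\sup_{r\in I}\phi_\sigma'''(\varrho-r)^2}{\inf_{r\in I}\phi_\sigma(\varrho-r)}\,d\varrho=O(D^2\eta^4).
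$$
The integral is uniformly bounded because $I$ has bounded length and the tails are Gaussian.

The variable $x$ and its noisy observation have the same joint law in both models. Revealing $x$ can only increase the divergence. The Kullback–Leibler divergence between the two $n$-sample laws is therefore $O(nD^2\eta^4)$.

**Step 4: conclusion.** Given the threshold $\eta$ of the theorem, use the construction with out-of-plane size $\tilde\eta=\max\{\eta,n^{-1/6}\}$. This is at most $\eta_*$ for large $n$. Take
$$
D=c_4\,\tilde\eta^{-2}n^{-1/2}=c_4\,r_n(\eta)\le c_4\tilde\eta .
$$
For small $c_4$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. The two poses differ by $D$ in the chosen in-plane coordinate, and the mirror does not change that coordinate. Le Cam's two-point inequality [19] now shows that every estimator has expected error at least a constant times $D$ under one of the two models. ∎
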